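# Equivariant Selection by the Lebesgue Center of Mass Works for Three States and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (2003) selects a point from a convex body of positive distributions on $n$ states by reweighting the states until the center of mass of the body is uniform. He takes centers of mass with respect to Haldane's prior, and leaves open whether the construction is also well defined for Lebesgue measure. We show that it is well defined if and only if $n\le 3$. The reason is geometric: among convex bodies of dimension at least two, only triangles have a covariance matrix that dominates the covariance matrix of every convex subbody with the same centroid.

For $n\ge4$ the construction fails for every proper symmetric Dirichlet prior. There are polytopes whose candidate points are arbitrarily dense in a fixed simplex of dimension $\lfloor n/2\rfloor-1$, and no continuous rule can choose among the candidates. For even $n$ both statements extend to all symmetric priors with a continuous positive density that satisfies a decay condition at the boundary.

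**Keywords:** Measure Selection, Equivariance, Prior Distributions, Convex Bodies

## 1 Introduction

Incomplete information about a probability distribution often takes the form of a convex set $A$ in the polytope

$$\Delta^n=\Big\{p\in\mathbb R^n \;\Big|\; p_i\ge0,\ \sum_i p_i=1\Big\}.$$

A selection rule picks one element of $A$. An obvious choice is the center of mass, but this choice does not commute with the reweightings

$$t_r(p)=(r_1p_1,\dots,r_np_n)\Big/\sum_i r_ip_i\qquad (r_i>0).$$

These maps form a group $T_n$. Jaeger (2003) proves that for $n\geq 3$ they are the only bijections of $\Delta^n$ that preserve supports and mixtures, and he argues that selection rules should commute with them.

He also proposes a way to achieve this. One reweights $A$ until its center of mass is the uniform distribution $u$, selects $u$, and undoes the reweighting. This defines a rule provided that there is exactly one suitable reweighting. Lemma 4.8 of Jaeger (2003) asserts that there is when centers of mass are taken with respect to Haldane's prior. The construction was first proposed for Lebesgue measure, and the report states that case as an open question.

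Two earlier results bear on the question.

- If $A$ is a simplex, then a suitable reweighting makes the matrix of its vertices doubly stochastic. It exists and is unique by the theorem of Sinkhorn (1964).
- Izmestiev (2014, Theorem 6) studies projective transformations that give two nested convex bodies a common centroid. Our problem is the case where the outer body is $\Delta^n$. He proves existence in general, and uniqueness when the inner body has small Hilbert width. He also shows that uniqueness can fail, using a long box in a cross-polytope.

Neither result decides what happens for arbitrary convex subsets of a simplex.

In this paper we determine how far the construction extends. Section 2 reduces uniqueness to a comparison of covariance matrices, and identifies the convex bodies for which this comparison always holds. Section 3 uses this to answer Jaeger's question. Section 4 shows how badly the construction fails for $n\ge 4$, for Lebesgue measure and for other priors. Proofs are given in the appendices.

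## 2 Covariance Theorem

A *convex body* is a compact convex set of full dimension. We denote by $\mathcal A$ the set of convex bodies contained in $\mathit{int}\,\Delta^n$, equipped with the Hausdorff metric.

Haldane's prior $H$ has density $\prod_i p_i^{-1}$ and is invariant under $T_n$ (Jaeger 2003, Theorem 3.2). By a *prior* we mean a measure $\mu=fH$, where $f$ is continuous and positive on $\mathit{int}\,\Delta^n$. The symmetric Dirichlet prior $D_\alpha$ is given by $f(p)=\prod_i p_i^\alpha$. Thus $D_0$ is Haldane's prior, $D_{1/2}$ is Jeffreys' prior, and $D_1$ is Lebesgue measure.

**Definition 2.1** A set $A\in\mathcal A$ is *balanced* for $\mu$ if its center of mass with respect to $\mu$ is $u$. A point $q\in\mathit{int}\,\Delta^n$ is a *$\mu$-center* of $A$ if $t_q^{-1}A$ is balanced. The prior $\mu$ is *unambiguous* if every $A\in\mathcal A$ has exactly one $\mu$-center.

Since $t_qu=q$, the centers of $A$ are the points that Jaeger's construction could select. They lie in $A$, and the centers of $t_rA$ are their images under $t_r$. By the invariance of $H$, the point $q$ is a center if and only if

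$$\int_A (t_q^{-1}p-u)\,f(t_q^{-1}p)\,dH(p)=0.\tag{1}$$

For Dirichlet priors, centers correspond to the critical points of a function. The variational approach is also the one taken by Izmestiev (2014). Let $L=\{x\in\mathbb R^n\mid\sum_i x_i=0\}$, and for $x\in L$ write $t^x$ for $t_{(e^{x_1},\dots,e^{x_n})}$.

**Lemma 2.2** Let $A\in\mathcal A$ and $V(x)=D_\alpha(t^xA)$ for $x\in L$.

(i) If $\alpha\le0$, then $A$ has exactly one $D_\alpha$-center.

(ii) If $\alpha>0$, then $V(x)\to0$ as $|x|\to\infty$, and $t^xA$ is balanced iff $x$ is a critical point of $V$. At a critical point, for all $y\in L$,

$$\partial_y^2V(x)=n\alpha V(x)\Big((n\alpha+1)\operatorname{Var}\langle y,p\rangle-\frac{|y|^2}{n}\Big),\tag{2}$$

where $p$ is distributed according to $D_\alpha$ conditioned on $t^xA$.

In particular, for $\alpha>0$ a maximum of $V$ always provides a center.

We write $\operatorname{Var}_K$ and $\operatorname{Cov}_K$ for the variance and the covariance matrix under the uniform distribution on $K$. For $y\in L$ one has

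$$\operatorname{Var}_{\Delta^n}\langle y,p\rangle=\frac{|y|^2}{n(n+1)}.$$

For $\alpha=1$, therefore, (2) is a positive multiple of $\operatorname{Var}_{t^xA}\langle y,p\rangle-\operatorname{Var}_{\Delta^n}\langle y,p\rangle$.

Call a convex body $M$ *dominant* if $\operatorname{Cov}_M-\operatorname{Cov}_K$ is positive semidefinite for every convex body $K\subseteq M$ with the same centroid as $M$. Intervals clearly are dominant.

**Theorem 2.3** A convex body of dimension at least two is dominant iff it is a triangle.

The main part of the theorem is that triangles are dominant. It follows from a sharp variance inequality proved in appendix A. By comparison, Rademacher (2010) shows that the determinant of the covariance matrix is monotone under inclusion exactly in dimensions one and two. We need monotonicity of the whole matrix.

The next example, an analogue of Izmestiev's long box, shows why larger simplices are not dominant.

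**Example 2.4** Let $n\ge4$ and $y=(1,1,-1,-1,0,\dots,0)$. Let $S$ be an $(n-2)$-simplex in $L\cap y^\perp$ with centroid $0$. If $S$ is small enough, the prism

$$A=\{u+sy/n+v\mid |s|\le 9/10,\ v\in S\}$$

belongs to $\mathcal A$. It has $n+1$ facets and centroid $u$, and

$$\operatorname{Var}_A\langle y,p\rangle=\frac{16}{n^2}\cdot\frac{27}{100}>\frac4{n(n+1)}=\operatorname{Var}_{\Delta^n}\langle y,p\rangle .$$

## 3 The Lebesgue Center of Mass

We can now answer Jaeger's question.

**Theorem 3.1** Lebesgue measure on $\Delta^n$ is unambiguous iff $n\le3$. For $n\le 3$ the resulting selection rule is continuous on $\mathcal A$ and commutes with reweightings and permutations. For every $n\ge4$, some polytope in $\mathcal A$ with $n+1$ facets has more than one center.

The number of facets is optimal. A polytope in $\mathcal A$ with $n$ facets is a simplex, and so Sinkhorn's theorem applies to it. Ambiguity also arises from quite ordinary constraints.

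**Example 3.2** A medical test is performed and a coin is tossed. The four states are positive and heads, positive and tails, negative and heads, and negative and tails. We know that the test is positive with probability between $0.1$ and $0.9$, and that $|p_1-p_2|\le0.05$ and $|p_3-p_4|\le0.05$.

These constraints define a box $A\in\mathcal A$ with centroid $u$. For $y=(1,1,-1,-1)$, the variable $\langle y,p\rangle$ is uniform on $[-0.8,0.8]$, so its variance is $16/75>1/5$. By (2), $V$ attains its maximum at some $x\ne0$. The symmetries of $A$ permute the states transitively, so one of them moves $x$ to a different maximum. Hence $A$ has at least three centers.

The same reasoning identifies the outer bodies for which Izmestiev's problem always has a unique solution. A projective transformation is *admissible* for $M$ if it sends no point of $M$ to infinity.

**Corollary 3.3** Let $M$ be a convex body of dimension at least two. The following are equivalent.

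(i) For every convex body $K\subset\mathit{int}\,M$, the admissible projective transformation that gives $K$ and $M$ a common centroid is unique up to affine maps.

(ii) $M$ is a triangle.

## 4 Other Priors and the Extent of Ambiguity

One might hope that the number of centers is bounded, or that one center can be singled out in a stable way. One might also hope to repair the construction by using another proper prior. We now show that these hopes fail for $n\ge 4$.

**Definition 4.1** A prior $fH$ is *regular* if $f$ is invariant under permutations of the states and $f(p)\le C(\min_i p_i)^\gamma$ for some $C,\gamma>0$.

Regular priors are proper. They include all $D_\alpha$ with $\alpha>0$, the symmetric logistic normal priors, and every symmetric prior with a bounded Lebesgue density.

For a partition $\mathcal B=\{B_1,\dots,B_k\}$ of the states, let $\Delta_{\mathcal B}$ be the $(k-1)$-dimensional simplex of distributions that are constant on each block.

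**Theorem 4.2** Let $\mathcal B$ consist of $k\ge2$ blocks, each with at least two states. Assume that either

(a) $\mu=D_\alpha$ with $\alpha>0$, or

(b) $\mu$ is regular and all blocks have the same size.

Then for every $\eta>0$ there is a polytope $A\in\mathcal A$ such that every point of $A\cup\Delta_{\mathcal B}$ lies within distance $\eta$ of a $\mu$-center of $A$.

In case (a) one can take $k=\lfloor n/2\rfloor$, and the same is true in case (b) when $n$ is even. Already for four states, the number of centers is unbounded.

The polytopes we construct are thin, but their centers are not accidental: the conclusion also holds for all sufficiently close convex bodies. On these sets the construction excludes almost nothing, because every feasible distribution is close to a center.

**Theorem 4.3** Let $n\ge4$. Assume that either $\mu=D_\alpha$ with $\alpha>0$, or $\mu$ is regular and $n$ is even. Then no continuous function on $\mathcal A$ assigns to every set one of its $\mu$-centers.

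Lemma 2.2(i) and Theorem 4.2 together give the following.

**Corollary 4.4** For $n\ge4$, the prior $D_\alpha$ is unambiguous iff $\alpha\le0$. For composite $n$, no regular prior is unambiguous.

Lemma 2.2(i) also shows that the decay condition in Definition 4.1 cannot simply be dropped.

## 5 Conclusions

With Lebesgue measure, Jaeger's construction is well defined for at most three states. From four states on, Haldane's prior is the only member of the family $D_\alpha$, $\alpha\ge0$, for which it is well defined. This gives an argument for Haldane's prior that asks only that the selection be determinate.

We have not settled three questions.

- Is $D_\alpha$ unambiguous on three states for positive $\alpha\neq1$?
- Can a regular prior be unambiguous when $n\ge5$ is prime?
- Is $\lfloor n/2\rfloor-1$ the largest dimension of a simplex in which centers can be arbitrarily dense?

## A A Planar Variance Inequality

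**Theorem A.1** Let $X,Y$ be nonnegative affine functions on a planar convex body $K$. Under the uniform distribution on $K$,

$$2\operatorname{Var}(X-Y)\le (EX)^2+EX\,EY+(EY)^2.\tag{3}$$

Equality holds when $K$ is a triangle and $X,Y$ are nonnegative multiples of two different barycentric coordinates.

The proof uses two standard tools. The first is the decomposition of a concave function into tents, which Kominers (2026) also applies to planar covariances. The second is the following comparison (cf. Karlin & Novikoff 1963).

**(C)** Let $w,\tilde w$ be compactly supported functions on $\mathbb R$ with equal integrals and equal first moments. If $\{w>\tilde w\}$ is an interval, then $\int x^2w\le\int x^2\tilde w$, with equality only if $w=\tilde w$ almost everywhere.

To see this, let $j_0,j_1$ be the endpoints of the interval, and integrate the inequality $(x-j_0)(x-j_1)(\tilde w-w)\ge0$.

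**Proof of Theorem A.1:** By continuity we may assume that $K$ is a polygon and that $X,Y$ form a coordinate system. Put $x=X-Y$ and $y=X+Y$. Then $K\subseteq Q:=\{y\ge|x|\}$, and the right side of (3) equals $(3(Ey)^2+(Ex)^2)/4$.

*Step 1: flattening the top.* Write

$$K=\{(x,y)\mid x\in I,\ g_0(x)\le y\le g_1(x)\},$$

with $g_0$ convex and $g_1$ concave. The set $K+Q\subseteq Q$ is the epigraph of a convex, piecewise linear function $h$. Its slope is $-1$ to the left of $I$ and $+1$ to the right of $I$. On $I$ its slope is that of $g_0$, truncated to $[-1,1]$. In particular, $g_0-h$ is convex on $I$.

For $|\sigma|<1$ there is a unique affine function $\ell$ of slope $\sigma$ such that $K_\sigma=\{h(x)\le y\le\ell(x)\}$ has the same area as $K$. The set $K_\sigma$ depends continuously on $\sigma$.

We claim that the mean of $x$ on $K_\sigma$ tends to $\pm\infty$ as $\sigma\to\pm1$. Let $[x_0,x_1]$ be the projection of $K_\sigma$, let $\lambda$ be its length, and let $M=\max(\ell-h)$. The slope of $\ell-h$ is at least $\sigma-1$, so $M\le(1-\sigma)\lambda$. Also $M\lambda/2\le\operatorname{area}K\le M\lambda$. As $\sigma\to1$, it follows that $\lambda\to\infty$ and $M\to0$.

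For $\sigma\ge0$, the slope of $\ell-h$ to the left of $I$ is at least $1$, so $x_0\ge\min I-M$. The mean of a concave density on $[x_0,x_1]$ is at least $x_0+\lambda/3$. This proves the claim for $\sigma\to1$, and the other case is symmetric.

We can therefore choose $\sigma$ so that $\tilde K=K_\sigma$ has the same $Ex$ as $K$. Among all subsets of $K+Q$, the set $\tilde K$ minimizes the integral of $y-\ell(x)$. The integral of $\ell(x)$ is the same over $K$ and $\tilde K$, so passing to $\tilde K$ does not increase $Ey$.

The vertical chords of $K$ have length $w=g_1-g_0$ on $I$, and those of $\tilde K$ have length $\tilde w=\max(\ell-h,0)$. Hence

$$\{w>\tilde w\}=\{x\in I\mid w>0\}\cap\{x\in I\mid g_1-\ell-(g_0-h)>0\}.$$

Both functions on the right are concave, so this set is an interval. By (C), passing to $\tilde K$ does not decrease $\operatorname{Var}x$. It thus suffices to prove (3) for $\tilde K$.

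*Step 2: normalization.* The slopes of $h$ lie in $[-1,1]$. Hence $X$ is smallest on $\tilde K$ at the left end of the top edge, and $Y$ is smallest at the right end. Subtracting these nonnegative minima from $X$ and $Y$ leaves the left side of (3) unchanged and does not increase the right side.

After scaling, the top edge joins $(X,Y)=(0,a)$ to $(b,0)$, where $a,b>0$ and $a+b=1$. The body then consists of the points

$$(X,Y)=\big(bs-r,\ a(1-s)-r\big),\qquad 0\le s\le1,\quad 0\le r\le w(s).$$

Here $w$ now denotes a concave, piecewise linear function with $0\le w(s)\le\min(bs,a(1-s))$. Note that $X-Y=s-a$.

*Step 3: tents.* For $0<t<1$ let $\tau_t(s)=\min(s/t,(1-s)/(1-t))$. By matching second derivatives we can write

$$w=\theta\,\mathsf M[\tau_t],$$

where $\theta>0$ and $\mathsf M$ is the average over a finitely supported distribution of $t$. Let $\bar t$ and $v$ be the mean and the variance of this distribution.

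The probability density $2\tau_t$ has first moment $(1+t)/3$ and second moment $(1+t+t^2)/6$. Therefore

$$Es=\frac{1+\bar t}3,\qquad 18\operatorname{Var}s=1-\bar t+\bar t^{\,2}+3v.\tag{4}$$

Since $\int\tau_t^2=1/3$, Jensen's inequality gives $Er=\int w^2\big/\big(2\int w\big)\le\theta/3$. Put $\xi=b\bar t-\theta$ and $\zeta=a(1-\bar t)-\theta$. Then

$$3EX\ge b+\xi,\qquad 3EY\ge a+\zeta,\qquad \bar t=a+\xi-\zeta.\tag{5}$$

Define $t_0,t_1$ by $1/t_0=\mathsf M[1/t]$ and $1/(1-t_1)=\mathsf M[1/(1-t)]$. The slope bounds $w'(0)\le b$ and $-w'(1)\le a$ say that $\theta\le bt_0$ and $\theta\le a(1-t_1)$. Thus

$$\xi\ge b(\bar t-t_0)=b\,\mathsf M\Big[\frac{(t-t_0)^2}{t}\Big],\qquad \zeta\ge a(t_1-\bar t)=a\,\mathsf M\Big[\frac{(t-t_1)^2}{1-t}\Big].$$

In particular $\xi,\zeta\ge0$. The inequality $P^2/t+R^2/(1-t)\ge(P+R)^2$ and $a+b=1$ now yield

$$b\xi+a\zeta\ge\mathsf M\big[(t-bt_0-at_1)^2\big]\ge v.\tag{6}$$

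Finally, by (5), (6) and (4),

$$\begin{aligned}
9\big((EX)^2+EX\,EY+(EY)^2\big)&\ge(b+\xi)^2+(b+\xi)(a+\zeta)+(a+\zeta)^2\\
&=1-\bar t+\bar t^{\,2}+3(b\xi+a\zeta+\xi\zeta)\\
&\ge18\operatorname{Var}s.
\end{aligned}$$

This is (3). □

## B Proofs for Sections 2–4

**Proof of Lemma 2.2:** Let $N(x,p)=\log\sum_ie^{x_i}p_i$. For $0\neq y\in L$,

$$\partial_yN=\langle y,t^xp\rangle,\qquad \partial_y^2N=\sum_iy_i^2(t^xp)_i-\langle y,t^xp\rangle^2>0.$$

Moreover, $N\to\infty$ uniformly on $A$ as $|x|\to\infty$ in $L$. By the invariance of $H$ we have $V(x)=\int_Ae^{-n\alpha N}dD_\alpha$. Hence

$$\partial_yV=-n\alpha\int_{t^xA}\langle y,p\rangle\,dD_\alpha,\qquad \partial_y^2V=n\alpha\int_{t^xA}\Big((n\alpha+1)\langle y,p\rangle^2-\sum_iy_i^2p_i\Big)dD_\alpha.$$

This proves (ii).

For $\alpha<0$, the function $V$ is strictly convex and tends to infinity, so it has exactly one critical point. For $\alpha=0$ the same holds for $\int_AN\,dH$, whose derivative in direction $y$ is $\int_{t^xA}\langle y,p\rangle\,dH$. In both cases $x$ is critical iff $t^xA$ is balanced. This proves (i). □

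**Proof of Theorem 2.3:** Dominance is affinely invariant, so for triangles it suffices to consider $\Delta^3$. Let $K\subseteq\Delta^3$ have centroid $u$. After a permutation of the states, every affine function has the form $ap_1-bp_3+\text{const}$ with $a,b\ge0$. By Theorem A.1,

$$\operatorname{Var}_K(ap_1-bp_3)\le\frac{a^2+ab+b^2}{18}=\operatorname{Var}_{\Delta^3}(ap_1-bp_3).$$

Conversely, let $M\subset\mathbb R^d$, $d\ge2$, be dominant with centroid $0$. We show that $M$ is a pyramid over a dominant base. By induction $M$ is then a simplex, and Example 2.4 forces $d=2$.

Take the least $\lambda>0$ with $-M\subseteq\lambda M$. The bodies $-M$ and $\lambda M$ share a boundary point and a supporting hyperplane at that point. This gives a chord of $M$ through $0$ with parallel supporting hyperplanes at its ends. Choose linear coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which the chord is $[-a,b]\times\{0\}$ and the hyperplanes are $s=-a$ and $s=b$.

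By the Brunn–Minkowski theorem, the sections of $M$ have volume $w(s)^{d-1}$ with $w$ concave. The ratio $w(s)/(s+a)$ is nonincreasing, and $w(s)/(b-s)$ is nondecreasing. The mean of $s$ on $M$ therefore lies between its means under the weights $(b-s)^{d-1}$ and $(s+a)^{d-1}$. So there is an affine $\ell\ge0$ on $[-a,b]$ such that $\ell^{d-1}$ and $w^{d-1}$ have the same integral and the same first moment.

For $0<c<1$ and small $\varepsilon$, the body

$$\{(cs,y)\mid s\in[-a,b],\ |y|\le\varepsilon\ell(s)\}$$

lies in $M$ and has centroid $0$. Letting $c\to1$, dominance gives $\int s^2\ell^{d-1}\le\int s^2w^{d-1}$. Since $\{w>\ell\}$ is an interval, (C) implies $w=\ell$.

Equality in the Brunn–Minkowski inequality holds only for homothetic bodies (Schneider 2014, Theorem 7.1.1). After a shear, therefore,

$$M=\{(s,y)\mid s\in[-a,b],\ y\in\ell(s)M'\}$$

for a convex body $M'$ with centroid $0$.

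Suppose that $\ell$ is positive at both endpoints. For small $v\ne0$ and small $\varepsilon$, the body $K=\{y\in sv+\varepsilon\ell(s)M'\}$ lies in $M$ and has centroid $0$. The variance of $s$ is the same on $K$ as on $M$. However, $E[sy]$ vanishes on $M$ and not on $K$. So $\operatorname{Cov}_M-\operatorname{Cov}_K$ has a zero diagonal entry in a nonzero row, and is not positive semidefinite. This contradiction shows that $M$ is a pyramid.

Finally, let $K'\subseteq M'$ be a convex body with centroid $0$. On $\{y\in\ell(s)K'\}$ the covariance matrix of $y$ is $E[\ell(s)^2]\operatorname{Cov}_{K'}$, and the factor does not depend on $K'$. Hence $M'$ is dominant. □

**Proof of Theorem 3.1:** Let $n\le3$, so that $\Delta^n$ is dominant. A balanced set $B\in\mathcal A$ remains in $\Delta^n$ when it is slightly dilated about $u$. Hence $\operatorname{Var}_B\langle y,p\rangle<\operatorname{Var}_{\Delta^n}\langle y,p\rangle$ for all $0\ne y\in L$. By (2), every critical point of $V$ is a nondegenerate local maximum.

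The sets $\{V\ge c\}$ with $c>0$ are compact, so every trajectory of the gradient flow of $V$ converges to one of these maxima. Their basins of attraction are open and disjoint, and they cover the connected space $L$. There is therefore exactly one critical point.

The integral in (1) is continuous in $(A,q)$, and centers lie in $A$. A unique center thus depends continuously on $A$. Equivariance follows from uniqueness.

For $n\ge4$, take the prism of Example 2.4. By (2), $x=0$ is a critical point of $V$ but not a maximum. A maximum of $V$ provides a second center. □

**Proof of Corollary 3.3:** Up to affine maps, every admissible projective transformation of $\Delta^3$ is an element of $T_3$. So (ii) implies (i) by Theorem 3.1.

Now let $M\subset\mathbb R^d$ have centroid $0$ and not be a triangle. By Theorem 2.3 there is a convex body $K\subseteq M$ with centroid $0$ and a larger variance than $M$ in some direction. After slight shrinking, $K\subset\mathit{int}\,M$.

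Following Izmestiev (2014), let $\varphi_y(x)=x/(1+\langle x,y\rangle)$. Here $y$ ranges over the bounded open set $U$ on which the denominator is positive for all $x\in M$. Different $y$ give affinely inequivalent maps. Put

$$F(y)=\log\operatorname{vol}\varphi_y(K)-\log\operatorname{vol}\varphi_y(M).$$

The Jacobian of $\varphi_y$ is $(1+\langle x,y\rangle)^{-d-1}$. Differentiation shows that $\nabla F$ vanishes exactly where the two images have the same centroid, and that the Hessian of $F$ at $0$ is $(d+1)(d+2)(\operatorname{Cov}_K-\operatorname{Cov}_M)$.

As $y\to\partial U$, the set $\varphi_y(K)$ stays bounded. The convex set $\varphi_y(M)$ contains a fixed ball, and its diameter tends to infinity. So $F\to-\infty$, and $F$ has a maximum. This maximum is not at the critical point $0$, so (i) fails. □

### Sets with prescribed cross-sections

Theorems 4.2 and 4.3 rest on one construction. We build convex sets around $\Delta_{\mathcal B}$ whose cross-sections have any prescribed, slowly varying size. Throughout, $\mu=fH$ and $\mathcal B$ satisfy the hypotheses of Theorem 4.2. Let $n_j=|B_j|$ and $d=n-k$, and put

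$$Z=\Big\{z\in\mathbb R^k\;\Big|\;\sum_jz_j=0\Big\},\qquad W=\Big\{y\in\mathbb R^n\;\Big|\;\sum_{i\in B_j}y_i=0\text{ for all }j\Big\}.$$

We parameterize $\mathit{int}\,\Delta^n$ by $z\in Z$ and $y\in W$ with all $y_i>-1$:

$$\chi(z,y)_i=\frac{s_j(z)(1+y_i)}{n_j}\quad(i\in B_j),\qquad s_j(z)=\frac{n_je^{z_j}}{\sum_ln_le^{z_l}}.$$

Thus $s_j$ is the probability of $B_j$, and $\chi(0,0)=u$. Translations of $z$ belong to $T_n$. In these coordinates, therefore, $H$ has a continuous positive density $h(y)$ that does not depend on $z$.

Given a smooth function $m>0$ on $Z$ and $R,\varepsilon>0$, define

$$w=\Big(m\prod_ls_l^{\,n_l-1}\Big)^{1/d},\qquad \Omega_R=\{z\in Z\mid z_j-z_l\le2R\text{ for all }j,l\},$$

$$A_\varepsilon=\{\chi(z,y)\mid z\in\Omega_R,\ |y_i|\le\varepsilon\,w(z)/s_j(z)\text{ for all }j\text{ and }i\in B_j\}.$$

**Lemma B.1** There is a $\delta_0>0$, depending only on the block sizes, with the following property. If the first and second derivatives of $\log m$ are bounded by $\delta_0$, then $A_\varepsilon\in\mathcal A$ for every $R$ and all sufficiently small $\varepsilon$.

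**Proof of lemma:** Regard $z$ as a function of $s$ on the positive orthant, by

$$z_j=\log(s_j/n_j)-\frac1k\sum_l\log(s_l/n_l).$$

Then $w$ is homogeneous of degree one in $s$. Write $\log w=\Lambda(\log s_1,\dots,\log s_k)$, and denote derivatives of $\Lambda$ by subscripts. Then

$$\frac{s_js_l}{w}\,\frac{\partial^2w}{\partial s_j\partial s_l}=\Lambda_{jl}+\Lambda_j\Lambda_l-\delta_{jl}\Lambda_j.$$

By homogeneity, this symmetric matrix annihilates $(1,\dots,1)$. For constant $m$ it equals $\theta\theta^T-\operatorname{diag}\theta$, where $\theta_j=(n_j-1)/d$. The $\theta_j$ sum to one, and they are positive because $n_j\ge2$. In that case the matrix is negative definite on $Z$, and it remains so when $\delta_0$ is small. Hence $w$ is concave in $s$.

The set $A_\varepsilon$ is defined by the linear constraints $s_j/n_j\le e^{2R}s_l/n_l$ and the convex constraints $|n_jp_i-s_j|\le\varepsilon w(s)$. It is compact and has full dimension. It lies in $\mathit{int}\,\Delta^n$ as soon as all $\varepsilon w/s_j<1$ on $\Omega_R$. □

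We next compute the limit of equation (1) as $\varepsilon\to0$. Put

$$\kappa(z)=f(\chi(z,0)),\qquad g(z)=(s(z)-s(0))\,\kappa(z)\in Z,\qquad G(x)=\int_{\Omega_R}g(z-x)\,m(z)\,dz.$$

By regularity, $\kappa$ and $g$ decay exponentially.

For $x\in Z$ and $v\in W$, let $J$ be the left side of (1) with $A=A_\varepsilon$ and $q=\chi(x,\varepsilon v)$. Define $J'\in Z$ and $J''\in W$ by

$$J'_j=\sum_{i\in B_j}J_i,\qquad J''_i=n_jJ_i-J'_j\quad(i\in B_j).$$

Then $q$ is a center iff $J'=0$ and $J''=0$.

**Lemma B.2** There are a constant $c>0$ and continuous functions $a_j>0$ such that, as $\varepsilon\to0$,

$$\varepsilon^{-d}J'\to c\,G(x),\qquad \varepsilon^{-d-1}J''_i\to-c\,a_j(x)\,v_i\quad(i\in B_j).$$

The convergence is uniform for bounded $(x,v)$, and for $m$ bounded on $\Omega_R$.

**Proof of lemma:** Substitute $p=\chi(z,\varepsilon y)$, which contributes a factor $\varepsilon^d$. For fixed $z$, the variable $y$ ranges over a set that is symmetric about $0$. Its volume is

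$$c_0\prod_j(w/s_j)^{n_j-1}=c_0\,m(z),$$

where $c_0$ depends only on the block sizes.

The coordinates of $p'=t_q^{-1}p$ are proportional to

$$e^{z_j-x_j}\,\frac{1+\varepsilon y_i}{1+\varepsilon v_i}=e^{z_j-x_j}\big(1+\varepsilon(y_i-v_i)+O(\varepsilon^2)\big).$$

Hence the block sums of $p'$ are $s_j(z-x)+O(\varepsilon^2)$, and

$$n_jp'_i-\sum_{i'\in B_j}p'_{i'}=\varepsilon\,s_j(z-x)(y_i-v_i)+O(\varepsilon^2).$$

Moreover, $f(p')h(\varepsilon y)\to\kappa(z-x)h(0)$ uniformly. The term $y_i$ integrates to zero by symmetry. The lemma follows with $c=c_0h(0)$ and

$$a_j(x)=\int_{\Omega_R}s_j(z-x)\,\kappa(z-x)\,m(z)\,dz.\qquad\square$$

Let $b_j=e_j-\frac1k(1,\dots,1)$, so that $\langle b_j,z\rangle=z_j$ on $Z$.

**Lemma B.3** We have $\int_Zg=0$. Moreover,

$$\int_Zg(z)\,e^{\mathrm i\omega z_j}dz=c_j(\omega)\,b_j\qquad(\omega\in\mathbb R),$$

where each $c_j$ is analytic and not identically zero.

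**Proof of lemma:** Analyticity follows from the exponential decay of $g$.

In case (a), differentiation gives $g=-\nabla\kappa/(n\alpha)$. So $\int g=0$, and integration by parts gives

$$c_j(\omega)=\frac{\mathrm i\omega}{n\alpha}\int\kappa(z)\,e^{\mathrm i\omega z_j}dz.$$

This is nonzero for small $\omega\ne0$.

In case (b), $g$ commutes with permutations of the $k$ coordinates. Hence $\int g=0$. The integral in the lemma is fixed by all permutations that fix $j$, so it is a multiple of $b_j$. By symmetry,

$$\Big(1-\frac1k\Big)c_j'(0)=\mathrm i\int g_j(z)z_j\,dz=\frac{\mathrm i}k\int\kappa\sum_l\Big(s_l-\frac1k\Big)\log(ks_l)\,dz.$$

The last integrand is positive for $z\ne0$, so $c_j'(0)\ne0$. □

**Proof of Theorem 4.2:** We use the Poincaré–Miranda theorem (Kulpa 1997). It states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $\nu$, its $\nu$th component has opposite signs on the two faces orthogonal to the $\nu$th axis.

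Take $x_1,\dots,x_{k-1}$ as coordinates on $Z$. For $\omega>0$, divide $Z$ into the cells

$$P_\nu=\{x\mid|\omega x_j-\pi\nu_j|\le\pi/2\text{ for all }j<k\},\qquad\nu\in\mathbb Z^{k-1}.$$

The map $\chi(\cdot,0)$ is Lipschitz, so for large $\omega$ the image of every cell has diameter less than $\eta/4$. By Lemma B.3 we can choose such an $\omega$ with all $c_j(\omega)\ne0$. Fix finitely many cells whose images come within $\eta/4$ of every point of $\Delta_{\mathcal B}$.

Write $c_j(\omega)=|c_j|e^{\mathrm i\vartheta_j}$, and put

$$m(z)=1+\delta\sum_{j<k}\sin(\omega z_j-\vartheta_j),$$

with $\delta>0$ so small that Lemma B.1 applies. As $R\to\infty$, uniformly on bounded sets,

$$G(x)\to\int_Zg(z)\,m(z+x)\,dz=\delta\sum_{j<k}|c_j|\sin(\omega x_j)\,b_j.$$

Express $G$ in the basis $b_1,\dots,b_{k-1}$. For large $R$, its $j$th component has strictly opposite signs on the two faces $\omega x_j=\pi\nu_j\pm\pi/2$ of each chosen cell. Fix such an $R$.

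As coordinates on $W$ take all but one of the $v_i$ from each block, and let $Q$ be the cube $[-1,1]^d$ in these coordinates. By Lemma B.2, for small $\varepsilon$ the map $(x,v)\mapsto(J',J'')$ satisfies the Poincaré–Miranda conditions strictly on each chosen box $P_\nu\times Q$.

Fix $\varepsilon$ so small that, in addition, $|\chi(x,\varepsilon v)-\chi(x,0)|<\eta/4$ on these boxes and $A_\varepsilon$ lies within $\eta/8$ of $\Delta_{\mathcal B}$.

The integral in (1) is continuous in $(A,q)$. The strict sign conditions therefore persist when $A_\varepsilon$ is replaced by any sufficiently close convex body $A$, and in particular by a close polytope. Such an $A$ lies within $\eta/4$ of $\Delta_{\mathcal B}$, and it has a center $\chi(x,\varepsilon v)$ with $(x,v)$ in each chosen box. Adding up the four distances proves the theorem. □

**Proof of Theorem 4.3:** Take $k=2$ blocks with at least two states each, of equal size if $n$ is even. Identify $Z$ with $\mathbb R$ through its first coordinate. Then $\Omega_R=[-R,R]$, the function $g(z)$ has the sign of $z$, and $\int g=0$.

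For $\tau\in[0,1]$ put

$$m_\tau(z)=(1-\tau)e^{-\beta z}+\tau e^{\beta z}.$$

The first two derivatives of $\log m_\tau$ are bounded by $\beta$ and $\beta^2$. Choose $\beta>0$ so small that Lemma B.1 applies and $g(z)e^{\beta|z|}$ is integrable. The numbers

$$\gamma_\pm=\int g(z)e^{\pm\beta z}dz=\int g(z)(e^{\pm\beta z}-1)\,dz$$

satisfy $\gamma_-<0<\gamma_+$.

Let $G_\tau$ be the function $G$ belonging to $m_\tau$. As $R\to\infty$, uniformly in $\tau$,

$$G_\tau(x)\to(1-\tau)\gamma_-e^{-\beta x}+\tau\gamma_+e^{\beta x}.$$

Choosing first $X>0$ large and then $R>X$ large, we obtain

$$G_\tau(-X)<0\quad(\tau\le\tfrac12),\qquad G_\tau(X)>0\quad(\tau\ge\tfrac12).\tag{7}$$

For $-R\le x\le X$, the sign pattern of $g$ gives

$$e^{-\beta x}G_1(x)=\int_{-R-x}^{R-x}g(z)e^{\beta z}dz\ \ge\ \int_{-\infty}^{R-X}g(z)e^{\beta z}dz.$$

The right side tends to $\gamma_+$ as $R\to\infty$. A symmetric estimate holds for $G_0$. For large $R$, therefore, we also have

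$$G_0<0\ \text{ on }[-X,R],\qquad G_1>0\ \text{ on }[-R,X].\tag{8}$$

Fix $R$. The sets $A_\varepsilon^\tau$ built from $m_\tau$ form a continuous path in $\mathcal A$. Their centers lie in the sets themselves, so they have the form $\chi(x,\varepsilon v)$ with $|x|\le R$ and $v$ bounded independently of $\tau$ and $\varepsilon$. The pairs $(\tau,x)$ listed in (7) and (8) form a compact set on which $G_\tau(x)\ne0$. By Lemma B.2, for small $\varepsilon$ none of these pairs comes from a center.

A continuous choice of centers would give a continuous function $x:[0,1]\to[-R,R]$ whose graph avoids these pairs. By (8), $x(0)<-X$. By the first half of (7), it follows that $x(1/2)<-X$. By the second half of (7), it follows that $x(1)<X$. This contradicts (8). □

## References

Izmestiev, I. (2014), 'Fitting centroids by a projective transformation', arXiv:1409.6176.

Jaeger, M. (2003), A representation theorem and applications to measure selection and noninformative priors, Research Report MPI-I-2003-2-002, Max-Planck-Institut für Informatik.

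Karlin, S. & Novikoff, A. (1963), 'Generalized convex inequalities', *Pacific Journal of Mathematics* **13**, 1251–1279.

Kominers, S. D. (2026), 'Breaking the fourth wall: The planar centroid Banach–Mazur diameter is strictly less than 4', arXiv:2610.13952.

Kulpa, W. (1997), 'The Poincaré–Miranda theorem', *American Mathematical Monthly* **104**, 545–550.

Rademacher, L. (2010), 'On the monotonicity of the expected volume of a random simplex', arXiv:1008.3944.

Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, second edn, Cambridge University Press.

Sinkhorn, R. (1964), 'A relationship between arbitrary positive matrices and doubly stochastic matrices', *Annals of Mathematical Statistics* **35**, 876–879.
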